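# Classical Shadows of Matrix Product States: A Nearly Linear Lower Bound and the Role of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch tomography predicts global observables of an $n$-qubit matrix product state (MPS) by first reconstructing the state. For fixed bond dimension, we determine up to logarithmic factors how many copies prediction requires when the observable has norm at most one and is revealed after the measurement. Our main result is a lower bound. Already at bond dimension two, predicting one observable to accuracy $\varepsilon\le 1/8$ requires $\Omega\big(n/(\varepsilon(\log n\log\log n)^2)+\varepsilon^{-2}\big)$ copies, even if all copies are measured jointly. Global Clifford shadows match this up to logarithmic factors. At constant accuracy, one prediction therefore costs almost as much as tomography, whereas for unrestricted pure states it is quadratically cheaper. A spectral gap does not restore the saving: for every $\alpha<1$, ground states of chains with gap at least $1/5$, and interaction range depending only on $\alpha$, require $n^\alpha$ copies. The conditioning hypothesis of sketch tomography does restore it. For pure states satisfying that hypothesis with bounded constants, two independent sketches of random Pauli data attain the optimal rate $\Theta(\sqrt n/\varepsilon+\varepsilon^{-2})$.

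**Keywords:** Classical shadow, Matrix product state, Sample complexity

## 1 Introduction

A classical shadow lets an experimenter measure a state first and choose an observable later [2]. With random Pauli measurements, the standard estimator can be exponentially noisy for global observables. Tang, Chen, Khoo and Ying [1] address this for matrix product states. Their procedure, sketch tomography, reconstructs the density matrix as a tensor train (TT) from $O(n^2\log n/\varepsilon^2)$ copies, with a constant that depends on the conditioning of the cores. They also prove that reconstruction needs $\Omega(n/\varepsilon^2)$ copies. That bound does not cover their main application, since a predictor need not reconstruct the state.

There is a good reason to expect prediction to be much cheaper. At constant accuracy, tomography of a pure state in dimension $d$ takes about $d$ copies, while a classical shadow takes about $\sqrt d$ jointly measured copies [3]. An MPS of fixed bond dimension has $O(n)$ parameters, so one might expect $\sqrt n$ copies to suffice.

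We show that this expectation is false. At bond dimension two, every measurement needs $n/\mathrm{polylog}(n)$ copies to support a single prediction. No change of scrambling ensemble, adaptivity or quantum memory improves on reconstructing the state by more than logarithmic factors. Exponents arbitrarily close to one persist for unique gapped ground states, with an interaction range that depends on the exponent.

The expectation is correct, however, for pure states under the conditioning hypothesis of [1]. There, a change in postprocessing reduces the cost of prediction from $n^2$ to $\sqrt n$, which is optimal. Conditioning thus changes the exponent of the problem itself, even when all measurements are allowed.

Appendix A reviews related work. The closest results are those of Grier, Pashayan and Schaeffer [3] and the sharpened lower bound of Svetlichnyy [4]. Single-excitation states embed $\mathbb C^n$ into the MPS of bond dimension two, so those results give a lower bound of order $\sqrt n$ here. We know of no stronger earlier bound for unrestricted measurements. Like [3], we use the Boolean hidden matching problem [5]. We place many small instances of it on rarely occupied branches of an MPS, and prove a parity lemma that makes each branch almost useless to the measurement.

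## 2 Procedure

Throughout, $0<\varepsilon\le1/8$ and $\rho=|\psi\rangle\langle\psi|$.

**Definition 1.** For a set $\mathcal C$ of $n$-qubit pure states, $B^\star(\mathcal C,\varepsilon)$ is the least $B$ for which a measurement on $B$ copies and a classical estimator exist with the following property. For every $\psi\in\mathcal C$ and every Hermitian $O$ with $\|O\|\le1$, the estimator, given $O$ and the outcome, returns $\mathrm{tr}(O\rho)$ to within $\varepsilon$ with probability at least $2/3$. The measurement may be collective, but may not depend on $O$.

Let $\mathcal M_n(\chi)$ be the set of pure states with Schmidt rank at most $\chi$ at every cut of the chain.

**Definition 2.** Fix a known partition of the chain into $m$ consecutive blocks of at most $\ell$ qubits. Let $a_j$ be the Schmidt rank after block $j$, with $a_0=a_m=1$. For $0<\lambda\le1$, the *well-conditioned class* $\mathcal W_n(\ell,\lambda)$ consists of the pure states whose marginal $\rho_j$ on each block $j$ has exactly $a_{j-1}a_j$ nonzero eigenvalues, all at least $\lambda$.

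This class contains all product states. It also contains every pure state covered by the global error bound of [1], with $\ell$ and $\lambda$ determined by the constants in that bound (Lemma 1).

Our procedure for $\mathcal W_n(\ell,\lambda)$ uses $O(\log n)$ copies to select local sketches. It then runs sketch tomography on two independent batches, obtaining $\tilde\rho_1$ and $\tilde\rho_2$, and predicts

$$
\hat o=\frac{\mathrm{Re}\,\mathrm{tr}(\tilde\rho_1O\tilde\rho_2)}{\mathrm{tr}(\tilde\rho_1\tilde\rho_2)}. \tag{1}
$$

If $O$ is a matrix product operator of bounded bond dimension, evaluating (1) takes $O(n)$ arithmetic operations.

With $B$ copies per batch, the squared errors of the cores add up to order $n/B$, which may be large. The ratio (1) instead responds to the inner product of two independent error vectors, which has order $\sqrt n/B$. Appendix C gives the details.

### 2.1 Performance guarantee

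**Proposition 1** (Upper bounds, informal). *For fixed $\ell$ and $\lambda$, the estimator (1) succeeds on $\mathcal W_n(\ell,\lambda)$ with $O(\sqrt n/\varepsilon+\varepsilon^{-2})$ random Pauli measurements. For $\chi\le n$, prediction on all of $\mathcal M_n(\chi)$ is possible with $O(n\chi^2\log n/\varepsilon+\varepsilon^{-2})$ global Clifford measurements.*

The second guarantee uses an exhaustive search and concerns sample complexity only. Both are proved in Appendix D.

### 2.2 Information-theoretic lower bound

**Proposition 2** (Lower bounds, informal). *For large $n$, the following hold for arbitrary collective measurements.*

- *For $2\le\chi\le n$, the class $\mathcal M_n(\chi)$ requires $\Omega\big(n\chi/(\varepsilon(\log n\log\log n)^2)+\varepsilon^{-2}\big)$ copies.*
- *For every $\alpha<1$, accuracy $1/8$ requires $n^\alpha$ copies for unique ground states of bond dimension at most three, with gap at least $1/5$ and interaction range depending only on $\alpha$.*
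- *Product states require $\Omega(\sqrt n/\varepsilon+\varepsilon^{-2})$ copies.*

Appendix E contains the formal statement and proof. For fixed $\ell,\lambda$ and fixed $\chi\ge2$, the two propositions give

$$
B^\star(\mathcal W_n(\ell,\lambda),\varepsilon)=\Theta\Big(\frac{\sqrt n}{\varepsilon}+\frac1{\varepsilon^2}\Big),
\qquad
B^\star(\mathcal M_n(\chi),\varepsilon)=\widetilde\Theta\Big(\frac n\varepsilon+\frac1{\varepsilon^2}\Big),
$$

where the tilde hides only powers of $\log n$.

## 3 Examples

We describe the three families behind Proposition 2. In each, the state depends on random sign strings, and the observable depends on *keys* that are revealed later. For even $D$, a key for $x\in\{\pm1\}^D$ with bit $b\in\{\pm1\}$ is a perfect matching of $[D]$ together with the labels

$$
y_e=b\,x_ix_{i'}\qquad\text{for each edge } e=\{i,i'\}.
$$

Unused qubits are set to $|0\rangle$.

### 3.1 Product states

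For $0<\mu\le D/2$, let

$$
|\varphi_x\rangle=\bigotimes_{i=1}^D\Big(\sqrt{1-\mu/D}\,|0\rangle+x_i\sqrt{\mu/D}\,|1\rangle\Big). \tag{2}
$$

Given a key, measure each matched pair in the basis $|00\rangle,|11\rangle,(|01\rangle\pm|10\rangle)/\sqrt2$. One of the last two outcomes occurs with probability at least $\mu/D$, and its sign is then $x_ix_{i'}$. The first such sign, multiplied by its label, equals $b$. This decoding never errs, and it is inconclusive with probability at most $e^{-\mu/2}$.

Take $\mu=8\varepsilon$. Let $O$ have value $-1$ when the decoding returns $-1$, and value $+1$ otherwise. Since $e^{-4\varepsilon}\le1-3\varepsilon$, its expectation is $1$ when $b=1$ and at most $1-6\varepsilon$ when $b=-1$.

### 3.2 Bond dimension two and above

The state is a product of $m$ blocks. Each block has $\lceil\log_2\chi\rceil$ label qubits followed by $t$ cells of $D$ qubits, and is in the state

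$$
\sqrt{1-(\chi-1)w}\;|0\rangle|0\cdots0\rangle+\sqrt w\sum_{a=1}^{\chi-1}|a\rangle\,|\varphi_{x_{a,1}}\rangle\cdots|\varphi_{x_{a,t}}\rangle. \tag{3}
$$

Different blocks use independent strings. Since (3) is a sum of $\chi$ product states, the whole state lies in $\mathcal M_n(\chi)$. There are $N=m(\chi-1)$ *branches*, one for each block and nonzero label. Set $w=4\varepsilon/N$ and $\mu=2\log(2t)$.

Each of the $t$ strings on a branch has its own key. On every branch, the $t$ bits of these keys multiply to the same bit $b$.

To define the observable on a block, measure the label. If it is nonzero, decode the $t$ cells with the keys of that branch. Output $-1$ if all decodings are conclusive and their product is $-1$, and output $+1$ in every other case. Let $O$ be the product of the block observables.

Given a nonzero label, all $t$ decodings are conclusive with probability at least $1/2$. When $b=-1$, each block therefore outputs $-1$ with probability between $2\varepsilon/m$ and $1/2$. Hence

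$$
\langle O\rangle=1\ \text{ if } b=1,\qquad \langle O\rangle\le e^{-4\varepsilon}\le1-3\varepsilon\ \text{ if } b=-1. \tag{4}
$$

The observable collects a small signal from every branch. The measurement, in contrast, will see each branch only $O(\log n)$ times.

### 3.3 Gapped ground states

On a cell of $D$ qubits, write $|\mathbf 0\rangle$ for the all-zero state and $|e_i\rangle$ for the state with a single one at position $i$. Put $|\phi_x\rangle=D^{-1/2}\sum_ix_i|e_i\rangle$.

Take $m=4^T$ blocks of $T$ cells. In each block, the last $t$ cells carry independent random strings, and the others carry the all-ones string. With $\phi_j$ denoting the vector assigned to cell $j$, the block state is

$$
\sum_{\tau=0}^Tc_\tau|\tau\rangle,\qquad
|\tau\rangle=|\phi_1\rangle\cdots|\phi_\tau\rangle|\mathbf 0\rangle\cdots|\mathbf 0\rangle,\qquad c_\tau\propto2^{-\tau}. \tag{5}
$$

Normalization gives $\tfrac34\,4^{-\tau}\le c_\tau^2\le4^{-\tau}$. Across a cut in cell $j$, the terms with $\tau<j$ contribute Schmidt rank one, and the remaining terms contribute at most two. The state therefore lies in $\mathcal M_n(3)$.

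**Hamiltonian.** In each block, sum the following projectors over $j$:

1. $I-|\mathbf 0\rangle\langle\mathbf 0|-|\phi_j\rangle\langle\phi_j|$ on cell $j$.
2. The projector onto $|\mathbf 0\rangle|\phi_{j+1}\rangle$ on cells $j,j+1$, for $j<T$.
3. The projector onto $|\phi_{j-1}\rangle\,(|\mathbf 0\rangle-2|\phi_j\rangle)\,|\mathbf 0\rangle/\sqrt5$ on cells $j-1,j,j+1$, omitting cells outside the block.

Add $|1\rangle\langle1|$ on each unused qubit. The projectors of the first two kinds commute, and their common kernel in a block is $\mathcal L=\mathrm{span}\{|\tau\rangle\}$. Every term preserves $\mathcal L$, so the energy on $\mathcal L^\perp$ is at least one.

On $\mathcal L$, the Hamiltonian equals $\sum_{j=1}^T|v_j\rangle\langle v_j|$ with $|v_j\rangle=(|j-1\rangle-2|j\rangle)/\sqrt5$. The Gram matrix of these vectors is tridiagonal, with diagonal $1$ and off-diagonal $-2/5$, so it is at least $I/5$. Thus (5) is the unique zero-energy state, and the gap is at least $1/5$.

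**Observable.** The last $t$ cells of a block form one branch, whose key bits $b_j$ multiply to $b$. On each of them let

$$
O_j=\sum_{e=\{i,i'\}}y_e\big(|e_i\rangle\langle e_{i'}|+|e_{i'}\rangle\langle e_i|\big).
$$

Then $O_j\phi_j=b_j\phi_j$ and $O_j|\mathbf 0\rangle=0$. Put $W=\bigotimes_jO_j$. The block observable $I-W^2+W$ has eigenvalues $\pm1$ and expectation $1-(1-b)c_T^2$. Its product $O$ over all blocks satisfies

$$
\langle O\rangle=1\ \text{ if } b=1,\qquad\langle O\rangle\le e^{-3/2}\ \text{ if } b=-1. \tag{6}
$$

This $O$ is a matrix product operator whose bond dimension is bounded in terms of $D$ alone.

## 4 Conclusion

For well-conditioned pure states, the cost of prediction by sketch tomography can be reduced to $\sqrt n$ copies and no further. With only a bound on the bond dimension, nearly $n$ copies are necessary for every measurement. We do not determine the logarithmic factors in the latter case, and our bounds leave a factor of $\chi$ open when the bond dimension grows.

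## Appendix A Literature review

**Classical shadows of pure states.** Huang, Kueng and Preskill [2] introduced classical shadows. For pure states in sufficiently large dimension and observables with $\mathrm{tr}\,O^2\le F$, the collective sample complexity is $\widetilde\Theta(\sqrt F/\varepsilon+\varepsilon^{-2})$ [3]. The logarithmic loss in the lower bound is removed in [4]. A global observable can have $F=2^n$, so the upper bound in [3] does not give a polynomial guarantee for MPS.

**Learning tensor network states.** Reconstruction from local marginals goes back to [6,7]. Stability guarantees appear in [8], and learning from random Pauli data in [1,9]. These works aim at the whole state. Proposition 4 is a routine combination of a net argument with hypothesis selection, as in [10], and a rank-two correction. We include it to show that the lower bound is nearly tight.

**Ideas used in the proofs.** Lemma 4 adapts the Fourier analysis of hidden matching in [5] to low-degree amplitudes and to a parity of several instances. Hiding a parity from a measurement made before a key is revealed is studied in [11]. The states (2) are qubit analogues of the coherent-state encodings in [12], and (5) is a biased Feynman–Kitaev clock [13]. The ratio (1) has the form of virtual and shadow distillation [14,15], used here against statistical error. Bilinear estimation from two independent sketches appears in Gosset and Smolin [16]. Lemma 2 is a weighted form of the martingale argument of Kontorovich and Ramanan [17].

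## Appendix B Notations

Logarithms are natural unless a base is shown. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or operator norm, the Frobenius norm and the trace norm. In Appendices C and D.1–D.3, constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $\ell$ and $\lambda$.

Let $\sigma_j^i$ be the Pauli strings on block $j$, normalized to have Frobenius norm one. The coefficient tensor of $\rho$ is the real unit vector

$$
C(i_1,\dots,i_m)=\mathrm{tr}(\rho\,\sigma_1^{i_1}\cdots\sigma_m^{i_m}).
$$

For a core $A=(A^s)_s$, its unfolding $\mathbf A$ has the physical index $s$ as row index and the pair of bond indices as column index. For a function on a sign cube, $\hat g(S)=\mathbb E_x[g(x)\prod_{i\in S}x_i]$.

## Appendix C Details for the prediction procedure

### C.1 TT representation of $\rho$

The global error bound in [1, Appendix D] merges cores over blocks of at most $L+1$ sites. The merged unfoldings have full column rank, norm at most $c_G^{L+1}$, and pseudoinverse of norm at most $c_F$. The next lemma therefore applies with $\ell=L+1$ and $\kappa=c_Fc_G^{L+1}$.

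**Lemma 1.** *Suppose the coefficient tensor of a pure state has a TT representation over blocks of at most $\ell$ qubits in which every core unfolding has full column rank and condition number at most $\kappa$. Then the state lies in $\mathcal W_n(\ell,2^{-\ell}\kappa^{-3})$.*

*Proof.* Let $\mathbf F_j$ be these unfoldings and $r_j$ the bond sizes. Let $H_j$ be the Gram matrix, on bond $j$, of the product of the first $j$ cores. For a unit vector $v$,

$$
s_{\min}(\mathbf F_j)^2\,\mathrm{tr}H_{j-1}\le v^\top H_jv\le s_{\max}(\mathbf F_j)^2\,\mathrm{tr}H_{j-1}.
$$

So $H_j$ is invertible with condition number at most $\kappa^2$. The same holds for the Gram matrix $H_j'$ of the remaining cores. In particular, $C$ has rank $r_j$ at cut $j$, which forces $r_j=a_j^2$.

The Gram matrix of $C$ on block $j$ is $\mathbf F_j(H_{j-1}\otimes H'_j)\mathbf F_j^\top$. It has rank $r_{j-1}r_j$, and its nonzero eigenvalues are within a factor $\kappa^6$ of one another. It is unitarily equivalent to $\rho_j\otimes\bar\rho_j$. Hence $\rho_j$ has $a_{j-1}a_j$ nonzero eigenvalues, within a factor $\kappa^3$ of one another. The largest is at least $2^{-\ell}$. ∎

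Now fix $\psi\in\mathcal W_n(\ell,\lambda)$, written in canonical form:

$$
\psi(s_1,\dots,s_m)=A_1^{s_1}\cdots A_m^{s_m},\qquad\sum_sA_j^sA_j^{s\dagger}=I.
$$

Then $\rho_j=\mathbf A_j(\Lambda_{j-1}\otimes I)\mathbf A_j^\dagger$ for a density matrix $\Lambda_{j-1}$. Since $\Lambda_{j-1}\preceq I$, Definition 2 gives $\mathbf A_j^\dagger\mathbf A_j\succeq\lambda I$. Also $\|\mathbf A_j\|_F^2=a_{j-1}\le1/\lambda$.

From here on, we represent $C$ by the cores

$$
F_j^i=\sum_{s,s'}\sigma_j^i(s',s)\,A_j^s\otimes\overline{A_j^{s'}},
$$

with bond sizes $r_j=a_j^2$. They satisfy $\sum_iF_j^iF_j^{i\dagger}=I$, and $\mathbf F_j$ has full column rank with singular values in $[\lambda,1/\lambda]$.

Consider the quantum channels

$$
\mathcal T_j(X)=\sum_sA_j^{s\dagger}XA_j^s,\qquad\mathcal S_j(X)=\sum_iF_j^{i\dagger}XF_j^i.
$$

The Choi matrix of $\mathcal T_j$ is $\mathbf A_j^\dagger\mathbf A_j$. Therefore $X\mapsto\mathcal T_j(X)-\lambda\,\mathrm{tr}(X)I$ is completely positive and multiplies traces by $1-\lambda a_j$. The same argument applies to $\mathcal S_j$ with $\lambda^2$ in place of $\lambda$. Thus, whenever $\mathrm{tr}X=0$,

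$$
\|\mathcal T_jX\|_1\le(1-\lambda)\|X\|_1,\qquad\|\mathcal S_jX\|_1\le(1-\lambda^2)\|X\|_1. \tag{7}
$$

Finally, let $M_j(i,i')=\mathrm{tr}(\rho\,\sigma_j^i\sigma_{j+1}^{i'})$. It factors as $M_j=\mathsf L_j\mathsf R_j$, where row $i$ of $\mathsf L_j$ is $\mathrm{vec}(\Lambda_{j-1})^\top F_j^i$ and column $i'$ of $\mathsf R_j$ is $F_{j+1}^{i'}\mathrm{vec}(I)$. The $r_j$ singular values of these two factors lie in $[\lambda^{3/2},\lambda^{-1}]$ and $[\lambda,\lambda^{-3/2}]$, respectively. So $M_j$ has exactly $r_j$ nonzero singular values, all at least $\lambda^3$.

### C.2 The algorithm

All estimates below are sample means of the usual unbiased Pauli shadows [2]. Each involves at most three blocks, so its single-copy value is $O(1)$.

1. Estimate all the matrices $M_j$ from $O(\log(2n))$ copies. Let $U_j,V_j$ contain the left and right singular vectors of the estimate whose singular values exceed $\lambda^3/2$. Their columns define observables $L_j^p$ on block $j$ and $R_j^q$ on block $j+1$.
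2. From $B$ fresh copies, estimate
$$
Z_j(p,q)=\mathrm{tr}(\rho L_j^pR_j^q),\qquad Y_j^i(p,q)=\mathrm{tr}(\rho L_{j-1}^p\sigma_j^iR_j^q).
$$
Omit missing factors at the ends, and put $Z_m=\hat Z_m=1$. Let $\tilde\rho_1$ have TT cores $\hat Y_j^i\hat Z_j^{-1}$, as in [1].
3. Repeat step 2 on another $B$ copies to obtain $\tilde\rho_2$. Given $O$, return (1), or zero if it is undefined.

By Hoeffding's inequality, with probability at least $0.99$ all estimates in step 1 have operator-norm error at most $\lambda^3/4$. Fix such an outcome. Then exactly $r_j$ singular vectors are kept, and $Z_j=U_j^\top M_jV_j$ has smallest singular value at least $\lambda^3/2$.

Put $P_j=U_j^\top\mathsf L_j$ and $Q_j=\mathsf R_jV_j$, with $P_0=P_m=Q_m=1$. Since $Z_j=P_jQ_j$, both factors and their inverses have norm $O(1)$. Moreover,

$$
Y_j^i=P_{j-1}F_j^iQ_j,\qquad Y_j^iZ_j^{-1}=P_{j-1}F_j^iP_j^{-1}.
$$

Let $z_j$ list the entries of $\hat Y_j-Y_j$ and $\hat Z_j-Z_j$. The vector $z=(z_j)_j$ is real and centered, with $O(1)$ coordinates per block. Let $C(z)$ be the coefficient tensor produced by step 2. It is a rational function of $z$ with real coefficients. After the change of gauge given by the $P_j$, its cores are

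$$
F_j+g_j(z_j), \tag{8}
$$

where $g_j$ is holomorphic and $\|g_j(z_j)\|_F\lesssim\|z_j\|$ on a complex polydisc of radius $\Omega(1)$.

## Appendix D Proof of the upper bound

We first establish concentration of the data and locality of the overlap between two reconstructions. These give the guarantee for (1). The last subsection treats unconditioned MPS.

### D.1 Concentration of the measurement data

**Lemma 2.** *Let $h$ be a real function of the random Pauli bases and outcomes on $B$ copies of $\psi\in\mathcal W_n(\ell,\lambda)$. Suppose that changing the data in block $j$ of one copy changes $h$ by at most $d_j$. Then*

$$
\log\mathbb Ee^{h-\mathbb Eh}\lesssim B\sum_jd_j^2.
$$

*Proof.* Reveal the data copy by copy, and from left to right within each copy. Given a copy's data through block $j$, its remaining blocks are generated from a density matrix on bond $j$. By (7), two different pasts give laws on blocks $l,l+1,\dots,m$ within total variation distance $(1-\lambda)^{l-j-1}$, for each $l>j$.

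Fix the revealed data and average $h$ over later copies. Replace the data in blocks $j+1,j+2,\dots$ successively by fixed values. This writes the resulting function as a constant plus $\sum_{l>j}h_l$, where $h_l$ depends only on blocks $l,\dots,m$ and $|h_l|\le d_l$. The martingale increment at block $j$ therefore has conditional range at most

$$
d_j+2\sum_{l>j}(1-\lambda)^{l-j-1}d_l.
$$

Hoeffding's lemma and Young's convolution inequality finish the proof. ∎

### D.2 Locality of the overlap

Define the bilinear overlap $\Gamma(z,z')=C(z)^\top C(z')$, so that $\Gamma(0,0)=1$.

**Lemma 3.** *There are $\eta>0$ and $\theta<1$, depending only on $\ell,\lambda$, with the following property. On a neighborhood of the complex polydisc $\|z\|_\infty,\|z'\|_\infty\le\eta$, the function $\Gamma$ has a holomorphic logarithm vanishing at the origin. On that polydisc, a partial derivative of $\log\Gamma$ of order $1\le q\le4$, in coordinates belonging to blocks $j_1\le\dots\le j_q$, is $O(\theta^{j_q-j_1})$.*

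*Proof.* By (8), $\Gamma=\mathcal S'_m\circ\cdots\circ\mathcal S'_1(1)$, where

$$
\mathcal S_j'(X)=\sum_i\big(F_j^i+g_j(\bar z_j)^i\big)^\dagger X\big(F_j^i+g_j(z_j')^i\big)
$$

is holomorphic in $(z_j,z_j')$. Put $\gamma=\lambda^2$ and $\delta=\gamma/40$. Choose $\eta$ so that, on the polydisc of radius $2\eta$, the map $\mathcal E_j=\mathcal S_j'-\mathcal S_j$ has induced trace norm at most $\delta$.

Let $X_j^0=\mathcal S_j\circ\cdots\circ\mathcal S_1(1)$, which is a density matrix. Define

$$
\mathcal K_j=\{X:\mathrm{tr}X=1,\ \|X-X_j^0\|_1\le1\},\qquad\Phi_j(X)=\frac{\mathcal S_j'X}{\mathrm{tr}\,\mathcal S_j'X}.
$$

For $X\in\mathcal K_{j-1}$, we have $|\mathrm{tr}\,\mathcal S'_jX-1|\le2\delta$ and $\|\Phi_j(X)-\mathcal S_jX\|_1\le7\delta$. By (7), $\Phi_j$ maps $\mathcal K_{j-1}$ into $\mathcal K_j$. Its derivative in a traceless direction $Y$ satisfies

$$
\left\|\frac{\mathcal S_j'Y-\Phi_j(X)\,\mathrm{tr}\,\mathcal E_jY}{\mathrm{tr}\,\mathcal S_j'X}\right\|_1
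\le\frac{1-\gamma+3\delta}{1-2\delta}\|Y\|_1\le\theta\|Y\|_1,
$$

where $\theta=1-\gamma/2$. Since $\mathcal K_{j-1}$ is convex, $\Phi_j$ is $\theta$-Lipschitz there.

Set $X_0=1$, $X_j=\Phi_j(X_{j-1})$ and $\zeta_j=\mathrm{tr}\,\mathcal S_j'X_{j-1}$. Then $\sum_j\log\zeta_j$ is the required logarithm. The term $\log\zeta_j$ depends only on blocks up to $j$. By contraction, setting the variables of block $l\le j$ to zero changes it by $O(\theta^{j-l})$.

Cauchy's estimates now show that the stated derivative of $\log\zeta_j$ is $O(\theta^{j-j_1})$. It vanishes for $j<j_q$. Summing over $j$ proves the lemma. ∎

### D.3 Global error bound for well-conditioned states

**Proposition 3.** *There is $c_1=c_1(\ell,\lambda)$ such that, for every $\psi\in\mathcal W_n(\ell,\lambda)$, every Hermitian $O$ with $\|O\|\le1$, and $B\ge c_1(\sqrt n/\varepsilon+\varepsilon^{-2})$, the algorithm satisfies $|\hat o-\mathrm{tr}(O\rho)|\le\varepsilon$ with probability at least $2/3$.*

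*Proof.* We amplify the errors, bound the overlap at the amplified scale, and deduce that high-order terms are small at the original scale.

**Step 1: amplification.** Put $\omega=c_0/\sqrt n$ and $R=\sqrt{\omega B}$, for a small constant $c_0\le1$. Taking $c_1$ large ensures $R\ge2$. Let $\xi$ be obtained by clipping each coordinate of $Rz$ to $[-\eta,\eta]$. Hoeffding's inequality gives

$$
\Pr(\xi\ne Rz)\lesssim n\exp\big(-\Omega(\sqrt n/c_0)\big).
$$

Choose $c_0$ so that this probability is at most $0.01$ for all $n$. Since $z$ is centered,

$$
\mathbb E\xi_k^2\lesssim\omega,\qquad|\mathbb E\xi_k|\le\eta^{-1}\mathbb E(Rz_k)^2\lesssim\omega.
$$

For a smooth real function $h$ on the cube $\|\xi\|_\infty\le\eta$ with $h(0)=0$, Taylor's formula therefore yields

$$
|\mathbb Eh(\xi)|\lesssim\omega\Big(\sum_k|\partial_kh(0)|+\sum_{k,l}\sup|\partial_k\partial_lh|\Big). \tag{9}
$$

Changing one block of one copy moves $O(1)$ nearby coordinates of $\xi$ by $O(R/B)$. Lemma 2 thus gives

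$$
\log\mathbb Ee^{h(\xi)-\mathbb Eh(\xi)}\lesssim\omega\sum_k\sup|\partial_kh|^2. \tag{10}
$$

**Step 2: the overlap.** For complex $|s|\le1$, define

$$
u(s)=\frac{C(s\xi)}{\Gamma(0,s\xi)}=\sum_{p\ge0}s^pu_p.
$$

The vectors $u_p$ are real, and $u_0=C$. Primes denote the independent copies of these objects from the second batch. We claim that

$$
\mathbb E\,|u(s)^\top u'(s')|^2\lesssim1\qquad(|s|=|s'|=1). \tag{11}
$$

The random variable in (11) equals $e^{h(\xi,\xi')}$, where

$$
h(\xi,\xi')=2\,\mathrm{Re}\big[\log\Gamma(s\xi,s'\xi')-\log\Gamma(s\xi,0)-\log\Gamma(0,s'\xi')\big].
$$

This function vanishes when either argument is zero. Lemma 3 consequently gives

$$
|\partial_{\xi_k}h|\lesssim\sum_l\theta^{d(k,l)}|\xi'_l|,
$$

where $d(k,l)$ is the distance between the blocks of the two coordinates. By (10) and Young's inequality, there is a constant $c_2$ such that

$$
\mathbb E_\xi e^h\le e^{H(\xi')},\qquad H(\xi')=\mathbb E_\xi h(\xi,\xi')+c_2\,\omega\|\xi'\|^2.
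$$

Apply (9), in the variable $\xi$, to the first and second $\xi'$-derivatives of $h$. These vanish at $\xi=0$. In Lemma 3, the bounds sum to $O(1)$ over all but one of the coordinates. Hence

$$
H(0)=0,\qquad\sup|\partial_kH|\lesssim\omega,\qquad\sum_{k,l}\sup|\partial_k\partial_lH|\lesssim n\omega.
$$

A second application of (9) and (10) gives $\log\mathbb Ee^H\lesssim n\omega^2+n\omega^3\lesssim1$. This proves (11).

**Step 3: inserting an observable.** Let $\Sigma_p=\mathbb E\,u_pu_p^\top$. Averaging (11) over $s,s'$ and using Parseval's identity gives

$$
\|\Sigma_p\|_F^2=\mathbb E(u_p^\top u_p')^2\lesssim1
$$

uniformly in $p$. Let $\mathcal O$ be the matrix of $X\mapsto(OX+XO)/2$ in the Pauli basis. It is real symmetric with norm at most one. By independence,

$$
\mathbb E(u_p^\top\mathcal Ou_q')^2=\mathrm{tr}(\Sigma_p\mathcal O\Sigma_q\mathcal O)\le\|\Sigma_p\|_F\|\Sigma_q\|_F\lesssim1.
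$$

Purity gives $C^\top\mathcal OC=\mathrm{tr}(O\rho^2)=\mathrm{tr}(O\rho)$. Therefore

$$
u(1/R)^\top\mathcal O\,u'(1/R)=\mathrm{tr}(O\rho)+R^{-1}(u_1+u_1')^\top\mathcal OC+E, \tag{12}
$$

where

$$
(\mathbb EE^2)^{1/2}\lesssim\sum_{p+q\ge2}R^{-p-q}\lesssim R^{-2}\lesssim\frac{\sqrt n}B.
$$

**Step 4: the linear term.** Write $u_1=\sum_k\xi_kJ_k$ with deterministic vectors $J_k$. Differentiating the normalized overlap gives

$$
J_k^\top J_l=\partial_{z_k}\partial_{z'_l}\log\Gamma(0,0).
$$

By Lemma 3, this Gram matrix has norm $O(1)$. So the vector $v$ with entries $v_k=J_k^\top\mathcal OC$ has norm $O(1)$. When no clipping occurs, the linear term of (12) is $v^\top(z+z')$. This variable is centered, and Lemma 2 bounds its variance by $O(1/B)$.

Except with probability $0.03$, step 1 of the algorithm succeeds and neither batch is clipped. In that case, (1) is the ratio of (12) for $O$ to (12) for $I$, because the scalar normalizations cancel. By Markov's inequality, outside a further event of probability $0.2$, the numerator and denominator are within $O(\sqrt n/B+B^{-1/2})$ of $\mathrm{tr}(O\rho)$ and $1$, respectively. Taking $c_1$ large completes the proof. ∎

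### D.4 Global error bound without conditioning

We use the following case of [2, Theorem 1]. For any state and any $M$ fixed observables of Frobenius norm at most $2$, global Clifford shadows estimate all expectations to within $\delta$, with probability at least $0.9$, from $O(\log(2M)/\delta^2)$ copies.

**Proposition 4.** *For $n\ge2$ and $\chi\le n$, global Clifford measurements give*

$$
B^\star(\mathcal M_n(\chi),\varepsilon)=O\big(n\chi^2\log n/\varepsilon+\varepsilon^{-2}\big),
$$

*with an absolute constant.*

*Proof.* Put $\delta=\sqrt\varepsilon/8$. A canonical MPS is a composition of $n$ isometries, each with at most $2\chi^2$ complex entries. For each of the at most $\chi^n$ rank profiles, take operator-norm nets of radius $\delta/n$ for these isometries. This gives a set $\mathcal N$ of pure density matrices with $\log|\mathcal N|=O(n\chi^2\log(n/\delta))$ that contains some $\pi_*$ with $\|\pi_*-\rho\|_F\le2\delta$.

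Estimate all observables $(\pi-\pi')/\|\pi-\pi'\|_F$, for distinct $\pi,\pi'\in\mathcal N$, to within $\delta$. Choose $\hat\pi\in\mathcal N$ minimizing the largest discrepancy from these estimates. The discrepancy of $\pi_*$ is at most $3\delta$, so $\|\hat\pi-\pi_*\|_F\le6\delta$. Consequently $Q=I-\hat\pi$ satisfies

$$
\mathrm{tr}(Q\rho)=\tfrac12\|\hat\pi-\rho\|_F^2\le32\delta^2=\varepsilon/2.
$$

Thus $|\mathrm{tr}(QOQ\rho)|\le\varepsilon/2$. The remaining observable $O-QOQ=\hat\pi O+QO\hat\pi$ has Frobenius norm at most $2$. A separate batch of $O(\varepsilon^{-2})$ shadows estimates it to within $\varepsilon/2$.

The total is $O(n\chi^2\log(n/\varepsilon)/\varepsilon+\varepsilon^{-2})$. If $\varepsilon\ge n^{-6}$, the logarithm is $O(\log n)$. Otherwise, the first term is $O(\varepsilon^{-2})$. ∎

## Appendix E Proof of the lower bound

Let $\mathcal G_n(D)$ consist of the states in $\mathcal M_n(3)$ that are the unique zero-energy state of a sum of projectors with spectral gap at least $1/5$. Each projector must act on at most $3D$ consecutive qubits, and each qubit must belong to at most six of them. The states of Section 3.3 lie in this class.

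**Proposition 5** (Lower bounds, formal). *There are absolute constants $c,n_0>0$ such that the following hold for $0<\varepsilon\le1/8$.*

*(a) For $n\ge n_0$ and $2\le\chi\le n$,*

$$
B^\star(\mathcal M_n(\chi),\varepsilon)\ge c\left(\frac{n\chi}{\varepsilon(\log n\log\log n)^2}+\frac1{\varepsilon^2}\right).
$$

*(b) For every $\alpha\in(0,1)$ there is $D$ such that $B^\star(\mathcal G_n(D),1/8)>n^\alpha$ for all sufficiently large $n$.*

*(c) For $n\ge n_0$, $B^\star(\mathcal M_n(1),\varepsilon)\ge c(\sqrt n/\varepsilon+\varepsilon^{-2})$.*

All three parts use one random experiment. There are $N$ branches, each with $t$ independent uniform strings in $\{\pm1\}^D$. Write $x$ for the whole collection. Given $b$, each branch independently receives uniform bits $b_1,\dots,b_t$ conditioned on having product $b$. Its $j$-th string receives a key with bit $b_j$ and an independent uniform matching. In particular, $x$ is independent of $b$.

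**Lemma 4** (Parity lemma). *Let $\Psi_x$ be unit vectors whose coordinates are polynomials of degree at most $K$ in each string, where $4K\le D$. Measure $\Psi_x$ without access to the keys. The joint laws of the outcome and all keys under $b=1$ and $b=-1$ have total variation distance at most*

$$
N\,\big[\sinh(16K^2/D)\big]^{t/2}.
$$

*Proof.* Change the bit from $1$ to $-1$ one branch at a time. At each step, condition on the strings and keys of all other branches. By the triangle inequality, it suffices to treat $N=1$.

We may refine the measurement to have rank-one elements. The law of its outcome does not depend on $b$. Given the outcome, $x$ has density $h=|g|^2$ with respect to the uniform law, where $\mathbb E|g|^2=1$ and $g$ has degree at most $K$ in each string.

**Fourier weights of $h$.** Write a set of coordinates as $S=(S_1,\dots,S_t)$, and put $\pi(S)=\sum_{A\supseteq S}|\hat g(A)|^2$. In the expansion

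$$
\hat h(S)=\sum_A\overline{\hat g(A)}\,\hat g(A\triangle S),
$$

group the terms according to $S'=A\cap S$. Then $A\supseteq S'$ and $A\triangle S\supseteq S\setminus S'$. Two applications of Cauchy–Schwarz give

$$
\hat h(S)^2\le\Big(\sum_{S'\subseteq S}\sqrt{\pi(S')\pi(S\setminus S')}\Big)^2\le2^{|S|}\sum_{S'\subseteq S}\pi(S')\pi(S\setminus S').
$$

By the degree bound and Parseval's identity, the sum of $\pi(S')$ over sets with $|S'_j|=u_j$ for all $j$ is at most $\prod_j\binom K{u_j}$. Vandermonde's identity now yields

$$
\sum_{S:\ |S_j|=d_j\ \forall j}\hat h(S)^2\le\prod_{j=1}^t2^{d_j}\binom{2K}{d_j}. \tag{13}
$$

**The law of the labels.** Fix the outcome and the matchings. Let $p_b$ be the density of the labels given $b$, with respect to the uniform law. For a set of matching edges $E=(E_1,\dots,E_t)$, with vertex set $V(E)$,

$$
\hat p_b(E)=\hat h(V(E))\;\mathbb E\Big[\prod_jb_j^{|E_j|}\,\Big|\,b\Big].
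$$

The last factor is $1$ if every $|E_j|$ is even, $b$ if every $|E_j|$ is odd, and zero otherwise. The total variation distance $\Delta$ between $p_1$ and $p_{-1}$ therefore satisfies

$$
\Delta^2\le\tfrac14\,\mathbb E(p_1-p_{-1})^2=\sum_{E:\ \text{every }|E_j|\text{ odd}}\hat h(V(E))^2.
$$

**Averaging over matchings.** For $i\le K$, a fixed set of $2i$ vertices is a union of edges of a uniform matching with probability

$$
\frac{(2i-1)!!}{(D-1)(D-3)\cdots(D-2i+1)}\le(2i-1)!!\,(2/D)^i.
$$

Larger sets do not contribute, by (13). The $t$ matchings are independent, so

$$
\mathbb E\Delta^2\le\Bigg[\sum_{i\text{ odd},\ i\le K}4^i\binom{2K}{2i}(2i-1)!!\Big(\frac2D\Big)^i\Bigg]^t
\le\Bigg[\sum_{i\text{ odd}}\frac{(16K^2/D)^i}{i!}\Bigg]^t.
$$

Take square roots and average over the outcome. ∎

For every family in Section 3, each computational-basis amplitude of $\psi_x^{\otimes B}$ is a constant times a monomial in $x$. Call a basis string *overloaded* if its monomial has degree greater than $K$ in some sign string. The total probability of the overloaded strings does not depend on $x$.

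**Lemma 5.** *Suppose that the overloaded strings have total probability at most $1/100$, that $4K\le D$, and that $N[\sinh(16K^2/D)]^{t/2}\le1/10$. Then a measurement of $\psi_x^{\otimes B}$, followed by disclosure of the keys, cannot identify a uniform $b$ with probability $2/3$.*

*Proof.* Delete the overloaded strings and normalize. The resulting vectors satisfy Lemma 4 and are within trace distance $1/10$ of the original states. The success probability is thus at most $\frac12+\frac1{20}+\frac1{10}<\frac23$. ∎

*Proof of Proposition 5.* In each family, the keys determine $O$, and its expectations under $b=\pm1$ are separated by more than $2\varepsilon$. A successful predictor would identify $b$. It therefore suffices to verify the hypotheses of Lemma 5 when $B$ is too small.

The term $\varepsilon^{-2}$ follows separately from one qubit. Two states with nonnegative real amplitudes and $\langle Z\rangle=\pm2\varepsilon$ have squared overlap $1-4\varepsilon^2$. Their $B$-fold powers have trace distance at most $2\varepsilon\sqrt B$, so $B\ge1/(36\varepsilon^2)$ is necessary.

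**(a)** In Section 3.2, choose

$$
t=\lceil\log(100n\chi)\rceil,\quad\mu=2\log(2t),\quad K=\lceil9\mu t\rceil,\quad D=128K^2,\quad m=\Big\lfloor\frac n{2tD}\Big\rfloor.
$$

Since $\chi\le n$, we have $D=O((\log n\log\log n)^2)$. Each block has at most $2tD$ qubits, and $m\ge n/(4tD)$ for large $n$. Because $\sinh(1/8)<e^{-2}$,

$$
N[\sinh(16K^2/D)]^{t/2}\le n\chi e^{-t}\le1/100.
$$

Suppose $B\le t/w$. Fix a branch and one of its cells. In a computational-basis sample from $\psi_x^{\otimes B}$, let $X$ count the ones in this cell over the copies whose label selects this branch. The degree in the corresponding sign string is at most $X$.

Each copy contributes an independent $\mathrm{Bin}(D,\mu/D)$ variable with probability $w$, and zero otherwise. Since $\mu(e^{1/\mu}-1)\le2$,

$$
\mathbb Ee^{X/\mu}\le\big(1+w(e^2-1)\big)^B\le e^{7t},\qquad\Pr(X>K)\le e^{-2t}.
$$

There are $Nt\le n\chi$ sign strings, so the overloaded probability is at most $1/100$. Lemma 5 and (4) give

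$$
B^\star(\mathcal M_n(\chi),\varepsilon)>\frac tw=\frac{tm(\chi-1)}{4\varepsilon}\ge\frac{n(\chi-1)}{16D\varepsilon}.
$$

**(b)** Put $\beta=(1-\alpha)/3$ and $K=\lceil2/\beta\rceil$. Choose an even $D\ge4K$ with $\sinh(16K^2/D)\le4^{-8/\beta}$. In Section 3.3, let $T$ be the largest integer with $4^TTD\le n$, and set $t=\lfloor\beta T\rfloor$ and $N=m=4^T$.

Then $m\ge n/(4(T+1)D)$. For large $n$, we have $n^\alpha\le m^{\alpha+\beta}$ and $t\ge\beta T/2$. Hence

$$
N[\sinh(16K^2/D)]^{t/2}\le m\,4^{-2T}=1/m.
$$

A copy involves the random strings of a given block only if $\tau>T-t$ in that block. This has probability at most $4^{-(T-t)}\le m^{\beta-1}$. Such a copy contributes degree at most one in each string.

If $B\le n^\alpha$, the number of these copies is binomial with mean at most $m^{-\beta}$. It exceeds $K$ with probability at most $m^{-\beta K}\le m^{-2}$. A union bound over blocks makes the overloaded probability at most $1/m$. For large $n$, Lemma 5 and (6) prove the claim.

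**(c)** In Section 3.1, take $N=t=1$ and $D=2\lfloor n/2\rfloor$. The expected total number of ones in $B$ copies is $8\varepsilon B$. With $K=\lfloor800\varepsilon B\rfloor$, Markov's inequality bounds the overloaded probability by $1/100$.

If $B\le c'\sqrt n/\varepsilon$ for a small absolute constant $c'$, then $16K^2/D\le1/200$. This implies the other two hypotheses of Lemma 5 and completes the proof. ∎
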